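\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib,enumitem}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\let\hat\widehat
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}

\title{\Large\textbf{A Short Proof of Asymptotic $D$-Optimality\\ for Dual Active Reward Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Reward models for large language models are fitted to human comparisons, which are expensive to obtain. Liu, Shi and Sun choose both the conversation and the teacher for each comparison by greedily increasing the determinant of the estimated Fisher information. Their main theorem states that the resulting estimator is asymptotically normal with minimal generalized variance, and gives normal limits for two baselines that make only one of the two choices actively. In this paper, we give a short proof of all three limits. We use a deterministic inequality showing that the $d$-th root of the determinant grows linearly, at a rate set by the accuracy of the greedy step. Applied with no knowledge of the estimator, it yields consistency. Applied a second time, it yields optimality. The proof uses no theorem from optimal design, and it identifies the limits of the baselines as marginally restricted $D$-optimal designs. The sub-optimality bound for the pessimistic policy follows in a few more lines.
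\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), a reward function is estimated from teachers' choices between pairs of responses. With a limited budget, it matters which pairs are shown and to whom. The dual active learning algorithm (DualAL) of \citet{lss} makes both decisions by a greedy $D$-optimal rule, evaluated at the current maximum likelihood estimator (MLE). Their main result, Theorem~2, says that the MLE has the same normal limit as it would under the $D$-optimal design for the true parameter. Following \citet{pronzato} and \citet{freise}, the proof has three stages:
\begin{enumerate}[leftmargin=*,noitemsep]
\item \textbf{Exploration}: the queries cover every direction, however poor the interim estimates are. This makes the MLE consistent.
\item \textbf{Optimality}: once the estimates converge, the average information matrix converges to the $D$-optimal one.
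\item \textbf{Normality}: a martingale central limit theorem is applied to the score.
\end{enumerate}

The third stage is routine, but three difficulties arise elsewhere. (i) Exploration is imported from Theorem~2.6 of \citet{freise}, which needs several preparatory lemmas, a covering argument and an induction on the dimension of subspaces. (ii) Optimality needs a separate argument, which tracks the log-determinant as it crosses thresholds below its optimal value. (iii) The theorem also covers two baselines in which the teacher or the conversation is random. For them, the greedy step is effective only on average, so the pathwise argument does not apply as written. \citet{lss} omit these two proofs.

\subsection{Our Contribution}

We handle the three difficulties with one estimate.
\begin{itemize}[leftmargin=*]
\item \textbf{Technically}, we merge exploration and optimality. Let $H_T$ be the information collected in $T$ rounds at the true parameter $\theta_*\in\R^d$, let $M$ be the target information matrix, and let $L$ bound the regressors. We show that, almost surely,
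\begin{equation}\label{eq:key}
\liminf_{T\to\infty}\left[\frac{\det (H_T/T)}{\det M}\right]^{1/d}\ \ge\ \liminf_{t\to\infty}e^{-4L\|\hat\theta_t-\theta_*\|}.
\end{equation}
The right side is positive because the parameter space is bounded, and this is exploration. The MLE is therefore consistent. The right side then equals one, and this is optimality. The proof of \eqref{eq:key} rests on the arithmetic--geometric mean (AM--GM) inequality and a telescoping sum.
\item \textbf{Theoretically}, we recover the whole theorem, including both baselines, from a single argument. We measure each greedy gain relative to the average gain under the target design. This ratio is bounded however ill-conditioned $H_T$ may be, so the strong law for martingales absorbs the random choices. We also identify the limiting designs of the baselines.
\end{itemize}

\subsection{Related Literature}

The proof draws on adaptive design, on potential arguments for greedy algorithms, and on restricted designs. Table~\ref{tab:compare} sets it beside the original.

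\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs}\label{tab:compare}
\begin{tabular}{p{2.3cm}|p{7cm}|p{5.2cm}}
\hline
Stage & \citet{lss} & This paper\\ \hline
Exploration & Theorem 2.6 of \citet{freise} & Inequality \eqref{eq:key}\\
Optimality & Equivalence theorem, uniform continuity and threshold crossing & Inequality \eqref{eq:key} again\\
Normality & Martingale central limit theorem & The same\\
Baselines & Proofs omitted & Covered by the same argument\\ \hline
\end{tabular}
\end{table}

\textbf{Adaptive Design}. DualAL is an adaptive form of the algorithm of \citet{wynn}. The closest earlier analyses are those of \citet{pronzato}, for finite design spaces under Chebyshev-type conditions, and \citet{freise}, for generalized linear models on compact design spaces. \citet{lizhao} allow more general models and criteria, using an exploration analysis and a refinement of the Robbins--Siegmund theorem. We do not aim at that generality. More recently, \citet{ltx} extend Wynn's convergence theorem to approximately greedy choices in linear bandits, where the information matrix does not depend on the parameter. Our likelihood calculations are standard \citep{fahrmeir}.

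\textbf{Potential Arguments}. The basic devices behind \eqref{eq:key} are known. \citet{madan} analyze greedy $D$-optimal design with known regressors. From their work we take the idea of following the $d$-th root of the determinant and comparing each step with the optimal design through AM--GM. Telescoping log-determinants goes back at least to \citet{laiwei}, and the multiplicative comparison of logistic Hessians appears in \citet{bach}. What we add is a form of the greedy estimate that tolerates arbitrary plug-in estimates and random candidate sets, and the observation that it supplies both of the first two stages.

\textbf{Restricted Designs}. $D$-optimal designs with a prescribed marginal are due to \citet{cook}. \citet{lopez} study them when the uncontrolled variables arrive sequentially, and \citet{pw} prove convergence of a sequential rule that thins a random stream of design points. Designs with a prescribed marginal turn out to be the limits of the two baselines.

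\subsection{Paper Organization}

Sections~\ref{sec:setting} and~\ref{sec:learning} recall the model and the algorithms. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The Supplementary Materials contain complete proofs, followed by the two martingale facts that they use.

\section{Problem Setting}\label{sec:setting}

We work in Model III of \citet{lss}. A response $a$ to a prompt $x$ has reward $\theta_*^\top\phi(x,a)$, where $\phi$ is a known bounded feature map and $\theta_*\in\Theta\subset\R^d$ is unknown. There are $n$ conversations and $m$ teachers. Conversation $i$ consists of a prompt and two responses. It has a category $k(i)$ and a feature difference $z^{(i)}=\phi(x^{(i)},a^{(1,i)})-\phi(x^{(i)},a^{(0,i)})$. Teacher $j$ has known rationality $\beta_j^{(k)}$ in category $k$.

A \emph{query} is a pair $q=(i,j)$ in $\Q=[n]\times[m]$, where $[n]=\{1,\dots,n\}$. Put
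\[
v(q)=\beta_j^{(k(i))}z^{(i)},\qquad L=\max_{q\in\Q}\|v(q)\|.
\]
In round $t$ the learner makes a query $q_t$, possibly one used before, and receives $y_t\in\{0,1\}$. Write $v_t=v(q_t)$, and let $\F_t$ be the history through round $t$. The model is
\[
\Prob(y_t=1\mid\F_{t-1},q_t)=\mu(\theta_*^\top v_t),\qquad \mu(w)=(1+e^{-w})^{-1}.
\]
The MLE $\hat\theta_T$ is any $\F_T$-measurable maximizer over $\Theta$ of
\[
\ell_T(\theta)=\sum_{t=1}^T\left\{y_t\,\theta^\top v_t-\log\big(1+e^{\theta^\top v_t}\big)\right\}.
\]
Throughout, $\dot\mu=\mu(1-\mu)$ is the derivative of $\mu$, $\|\cdot\|$ is the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\preceq$ is the positive semidefinite order.

\section{Learning from Human Feedback}\label{sec:learning}

This section describes the procedures of \citet{lss} in a notation that covers their three selection rules at once.

\subsection{$D$-optimal Design}

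A design $\xi$ is a probability distribution on $\Q$, and $\xi_T$ is the empirical distribution of $q_1,\dots,q_T$. The information in a query, in a design and in the sample is, respectively,
\[
A(q,\theta)=\dot\mu(\theta^\top v(q))\,v(q)v(q)^\top,\quad
M(\xi,\theta)=\sum_{q}\xi(q)A(q,\theta),\quad
H_T(\theta)=\sum_{t=1}^TA(q_t,\theta).
\]
Thus $H_T(\theta)=TM(\xi_T,\theta)=-\nabla^2\ell_T(\theta)$. A $D$-optimal design $\xi_*$ maximizes $\det M(\xi,\theta_*)$ over all designs.

\subsection{Dual and Single Active Reward Learning}

Fix a partition of $\Q$ into blocks $P$, called \emph{menus}, with probabilities $p(P)>0$ that sum to one. Algorithm~\ref{alg} draws a menu and chooses greedily within it.

\begin{algorithm}[h!]
\caption{Greedy $D$-optimal selection from a random menu}\label{alg}
\begin{algorithmic}[1]
\State Make $t_0$ initial queries and compute $\hat\theta_{t_0}$.
\For{$t=t_0+1,t_0+2,\dots$}
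\State Draw a menu $P_t\sim p$, independently of $\F_{t-1}$.
\State Choose $q_t\in P_t$ maximizing $\det[H_{t-1}(\hat\theta_{t-1})+A(q,\hat\theta_{t-1})]$.
\State Observe $y_t$ and compute $\hat\theta_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The three rules correspond to three partitions.
\begin{itemize}[leftmargin=*,noitemsep]
\item \textbf{DualAL} has the single menu $\Q$.
\item \textbf{Conversation Selection Only} draws a teacher, so its menus are $[n]\times\{j\}$.
\item \textbf{Teacher Selection Only} draws a conversation, so its menus are $\{i\}\times[m]$.
\end{itemize}
The \emph{target design} $\xi^\circ$ of a rule is any maximizer of $\det M(\xi,\theta_*)$ over the compact convex set
\[
\Xi=\{\xi:\ \xi(P)=p(P)\text{ for every menu }P\}.
\]
For DualAL it is $\xi_*$. For the two baselines we denote it by $\xi^{\rm c}$ and $\xi^{\rm t}$. These are the best designs with the given teacher marginal and the given conversation marginal, respectively.

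\subsection{Pessimistic Policy Learning}

Let $\rho$ be the distribution of prompts. For a policy $\pi$, set $\bar\phi(\pi)=\E_{x\sim\rho}\phi(x,\pi(x))$ and $J(\pi)=\theta_*^\top\bar\phi(\pi)$. Let $\Pi$ be a class containing the optimal policy $\pi^*$, and put $\textsf{SubOpt}(\pi)=J(\pi^*)-J(\pi)$. Given $C_1,C_2>0$ and $\delta\in(0,1)$, define
\[
\gamma_T=\sqrt{\frac{C_1}{T}\left[d\log\Big(e+\frac{C_2T}{d}\Big)+\log\frac2\delta\right]},\qquad
\mathcal C_T=\big\{\theta\in\Theta:\|\theta-\hat\theta_T\|_{M(\xi_T,\hat\theta_T)}\le\gamma_T\big\}.
\]
The pessimistic policy $\hat\pi_T$ maximizes $\hat J_T(\pi)=\inf_{\theta\in\mathcal C_T}\theta^\top\bar\phi(\pi)$ over $\Pi$. \citet{lss} define $\hat J_T$ by an average over the $n$ prompts, and their proof identifies this average with $\E_{x\sim\rho}$. We follow their proof and use one distribution in both places. It may be the empirical one.

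\section{Theoretical Analysis}\label{sec:theory}

We prove two results.
\begin{itemize}[leftmargin=*,noitemsep]
\item Theorem~\ref{thm:main} contains Theorem~2 of \citet{lss}, together with the almost sure limits in their supplement.
\item Theorem~\ref{thm:policy} gives the sub-optimality bound of their Theorem~3.
\end{itemize}

\begin{assumption}\label{as:span}
$M(\xi_*,\theta_*)\succ0$. Equivalently, the vectors $v(q)$ span $\R^d$.
\end{assumption}
\begin{assumption}\label{as:bounded}
$\Theta$ lies in the ball of radius $C_\theta$ about the origin.
\end{assumption}
\begin{assumption}\label{as:standing}
$\theta_*$ is an interior point of $\Theta$, and $H_{t_0}(\theta_*)\succ0$.
\end{assumption}

\begin{remark}
The first two assumptions are stated by \citet{lss}. Both parts of the third are used in their proof, which sets the score at the MLE to zero and takes the initial information matrix to be positive definite. The interior condition cannot be dropped. If $\Theta$ is a ball with $\theta_*$ on its boundary, then $\sqrt T(\hat\theta_T-\theta_*)$ stays in a fixed half-space and has no nondegenerate normal limit. The condition on $H_{t_0}$ can be dropped when ties are broken uniformly at random; see Remark~\ref{rem:start}.
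\end{remark}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} under Assumptions~\ref{as:span}--\ref{as:standing}, with any rule for breaking ties. Almost surely, $\hat\theta_T\to\theta_*$, every limit point of $\xi_T$ is a target design, and $M(\xi_T,\hat\theta_T)\to M(\xi^\circ,\theta_*)\succ0$. Moreover,
\[
\sqrt T(\hat\theta_T-\theta_*)\xrightarrow{d}N\big(0,M^{-1}(\xi^\circ,\theta_*)\big).
\]
In particular, this limit holds with $\xi^\circ=\xi_*$ for DualAL, with $\xi^\circ=\xi^{\rm c}$ for Conversation Selection Only, and with $\xi^\circ=\xi^{\rm t}$ for Teacher Selection Only, and
\begin{equation}\label{eq:compare}
\det M(\xi_*,\theta_*)\ge\max\{\det M(\xi^{\rm c},\theta_*),\det M(\xi^{\rm t},\theta_*)\}.
\end{equation}
\end{theorem}

The description of $\xi^{\rm c}$ and $\xi^{\rm t}$ also settles when a baseline matches DualAL in generalized variance. This happens exactly when some $D$-optimal design has the marginal from which that baseline samples.

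\begin{theorem}\label{thm:policy}
Run DualAL under Assumptions~\ref{as:span}--\ref{as:standing}. For every $C_1,C_2>0$ and $\delta\in(0,1)$ there is a deterministic $T_0$ such that, with probability at least $1-\delta$,
\[
\textsf{\upshape SubOpt}(\hat\pi_T)\le2\gamma_T\,\big\|M^{-1/2}(\xi_*,\theta_*)\,\bar\phi(\pi^*)\big\|\qquad\text{for all }T>T_0.
\]
\end{theorem}

Since $C_1$ and $C_2$ are arbitrary, they may be the constants of \citet{lss}. As in that paper, $T_0$ is not explicit. Their finite-sample confidence lemma is not needed, because $\gamma_T$ eventually exceeds the estimation error whatever the constants are.

\section{Conclusion}\label{sec:conclusion}

A wrong parameter estimate distorts the greedy gain by a bounded factor, and a consistent estimate distorts it by a factor tending to one. The growth rate of the $d$-th root of the determinant suffers no more than this factor. Exploration and optimality are therefore two cases of one estimate. The argument uses the fact that the parameter enters $A(q,\theta)$ only through a positive scalar weight. For nonlinear reward models, the direction of the information also depends on the parameter, and a further idea would be needed.

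\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

Section~\ref{sec:proofs} proves the two theorems. Section~\ref{sec:support} records the strong law and the central limit theorem for bounded martingale differences.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the deterministic inequality.

\begin{lemma}\label{lem:growth}
Let $M\succ0$ and $B>0$. Let $A_1,A_2,\dots$ be $d\times d$ matrices of rank at most one with $0\preceq A_t\preceq BM$. Put $H_t=A_1+\dots+A_t$, suppose that $H_{t_0}\succ0$, and define
\[
\Phi_t=\left(\frac{\det H_t}{\det M}\right)^{1/d}\quad(t\ge t_0),\qquad
u_t=\frac{\tr(H_{t-1}^{-1}A_t)}{\tr(H_{t-1}^{-1}M)}\quad(t>t_0).
\]
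Then $0\le u_t\le B$, and for all $T>t_0$,
\[
\Phi_T\ \ge\ \sum_{t=t_0+1}^Tu_t-dB\log\frac{BT}{\Phi_{t_0}}.
\]
\end{lemma}

\begin{proof}
The bounds $0\preceq A_t\preceq BM$ give $0\le u_t\le B$ and $\Phi_T\le BT$. AM--GM for the positive eigenvalues of $H_{t-1}^{-1}M$ gives $\tr(H_{t-1}^{-1}M)\ge d/\Phi_{t-1}$. Since $A_t$ has rank at most one,
\[
\left(\frac{\Phi_t}{\Phi_{t-1}}\right)^d=1+\tr(H_{t-1}^{-1}A_t)\ge1+\frac{du_t}{\Phi_{t-1}}.
\]
Taking logarithms and using $\log(1+x)\ge x/(1+x)$, we get $\log(\Phi_t/\Phi_{t-1})\ge u_t/(\Phi_{t-1}+du_t)$. Hence, by $u_t\le B$ and $\log x\le x-1$,
\[
u_t\le(\Phi_{t-1}+dB)\log\frac{\Phi_t}{\Phi_{t-1}}\le\Phi_t-\Phi_{t-1}+dB\log\frac{\Phi_t}{\Phi_{t-1}}.
\]
Sum over $t$ and use $\Phi_T\le BT$ inside the logarithm.
\end{proof}

Now write $M=M(\xi^\circ,\theta_*)$, $A_t=A(q_t,\theta_*)$, $H_t=H_t(\theta_*)$ and $\Delta_t=\hat\theta_t-\theta_*$. The set $\Xi$ contains a design of full support, so $M\succ0$ by Assumption~\ref{as:span}. Since $\Xi$ is convex and $\log\det$ is strictly concave, every target design has the same information matrix $M$. Choose $B$ with $A(q,\theta_*)\preceq BM$ for all $q$. Then Lemma~\ref{lem:growth} applies to every sample path.

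Because $|(\log\dot\mu)'|=|1-2\mu|\le1$, all $q\in\Q$ and $\theta\in\R^d$ satisfy
\begin{equation}\label{eq:sandwich}
e^{-L\|\theta-\theta_*\|}A(q,\theta_*)\preceq A(q,\theta)\preceq e^{L\|\theta-\theta_*\|}A(q,\theta_*).
\end{equation}
By summation, the same bounds relate $H_t(\theta)$ to $H_t$.

\medskip
\noindent\textbf{Step 1: Proof of \eqref{eq:key}}. For $t>t_0$, let $g_t(q,\theta)=\tr[H_{t-1}^{-1}(\theta)A(q,\theta)]$. Since
\[
\det[H_{t-1}(\theta)+A(q,\theta)]=[1+g_t(q,\theta)]\det H_{t-1}(\theta),
\]
the query $q_t$ maximizes $g_t(\cdot,\hat\theta_{t-1})$ over $P_t$. By \eqref{eq:sandwich}, this function is within a factor $e^{2L\|\Delta_{t-1}\|}$ of $g_t(\cdot,\theta_*)$. Therefore
\[
g_t(q_t,\theta_*)\ge e^{-4L\|\Delta_{t-1}\|}\max_{q\in P_t}g_t(q,\theta_*).
\]
As $\xi^\circ$ gives mass $p(P)$ to each menu $P$, the conditional mean of the maximum given $\F_{t-1}$ is
\[
\sum_Pp(P)\max_{q\in P}g_t(q,\theta_*)\ge\sum_q\xi^\circ(q)g_t(q,\theta_*)=\tr(H_{t-1}^{-1}M).
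\]
Dividing by this trace gives $\E(u_t\mid\F_{t-1})\ge e^{-4L\|\Delta_{t-1}\|}$. The martingale differences $u_t-\E(u_t\mid\F_{t-1})$ are bounded by $B$, so their partial sums are $o(T)$ almost surely by Lemma~\ref{lem:slln}. Lemma~\ref{lem:growth} now yields
\[
\frac{\Phi_T}{T}\ge\frac1T\sum_{t=t_0+1}^Te^{-4L\|\Delta_{t-1}\|}-o(1)\qquad\text{almost surely},
\]
which implies \eqref{eq:key}.

\medskip
\noindent\textbf{Step 2: Consistency}. Since $\|\Delta_t\|\le2C_\theta$, the right side of \eqref{eq:key} is positive. Thus $H_T/T$ has determinant eventually bounded away from zero, while $H_T/T\preceq BM$ bounds its eigenvalues above. It follows that $\liminf_T\lambda_{\min}(H_T)/T>0$ almost surely.

Consider the score
\[
S_T=\nabla\ell_T(\theta_*)=\sum_{t=1}^T[y_t-\mu(\theta_*^\top v_t)]\,v_t.
\]
Its summands are bounded martingale differences for the filtration $\mathcal G_t=\sigma(\F_t,q_{t+1})$, with conditional covariances $A_t$. In particular, $S_T/T\to0$ almost surely. By Taylor's theorem, for some $\bar\theta$ between $\theta_*$ and $\hat\theta_T$,
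\[
0\le\ell_T(\hat\theta_T)-\ell_T(\theta_*)=S_T^\top\Delta_T-\tfrac12\Delta_T^\top H_T(\bar\theta)\Delta_T.
\]
By \eqref{eq:sandwich}, $H_T(\bar\theta)\succeq e^{-2LC_\theta}H_T$. Hence, almost surely,
\begin{equation}\label{eq:error}
\|\Delta_T\|\le\frac{2e^{2LC_\theta}\|S_T\|}{\lambda_{\min}(H_T)}=O\big(\|S_T\|/T\big)\longrightarrow0.
\end{equation}

\medskip
\noindent\textbf{Step 3: Optimality}. All statements in this step hold almost surely. The right side of \eqref{eq:key} now equals one, so every limit point $\xi$ of $\xi_T$ satisfies $\det M(\xi,\theta_*)\ge\det M$. The menus are drawn independently, so $\xi_T(P)\to p(P)$ for each $P$, and hence $\xi\in\Xi$. Thus $\xi$ is a target design and $M(\xi,\theta_*)=M$. Since the set of designs is compact, $H_T/T\to M$. By \eqref{eq:sandwich} and \eqref{eq:error}, also $M(\xi_T,\hat\theta_T)\to M$.

\medskip
\noindent\textbf{Step 4: Normality}. Almost surely, $\hat\theta_T$ is interior to $\Theta$ for all large $T$. Then $\nabla\ell_T(\hat\theta_T)=0$, that is,
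\[
\frac{S_T}{\sqrt T}=\left[\frac1T\int_0^1H_T(\theta_*+s\Delta_T)\,ds\right]\sqrt T\Delta_T.
\]
The matrix in brackets tends to $M$ almost surely, by \eqref{eq:sandwich} and Steps 2 and 3. The conditional covariances of the summands of $S_T$ add up to $H_T$, so Lemma~\ref{lem:clt} gives $S_T/\sqrt T\xrightarrow{d}N(0,M)$. By Slutsky's theorem, $\sqrt T\Delta_T\xrightarrow{d}N(0,M^{-1})$. Finally, \eqref{eq:compare} holds because $\xi_*$ maximizes the determinant over all designs. \qed

\begin{remark}[Singular initial design]\label{rem:start}
Suppose that ties are broken uniformly at random and that $H_{t-1}$ is singular. By Assumption~\ref{as:span}, some $v(q)$ lies outside its range, and the menu containing $q$ is drawn with probability at least $\min_Pp(P)$. If the rank is below $d-1$, all queries in that menu tie at determinant zero. If the rank is $d-1$, every maximizer in that menu raises the rank. In both cases the rank rises with conditional probability at least $\min_Pp(P)/(nm)$. So $H_t$ becomes positive definite at an almost surely finite stopping time. The proof above applies with this time as $t_0$, once the martingale differences in Step 1 are set to zero for $t\le t_0$.
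\end{remark}

\subsection{Proof of Theorem~\ref{thm:policy}}

Here $M=M(\xi_*,\theta_*)$. By \eqref{eq:error} and Lemma~\ref{lem:slln}, almost surely $\|\Delta_T\|=o(\sqrt{(\log T)/T})=o(\gamma_T)$. Since $M(\xi_T,\hat\theta_T)\to M\succ0$, it follows that $\|\Delta_T\|_{M(\xi_T,\hat\theta_T)}=o(\gamma_T)$ and
\[
\sup_{\theta\in\mathcal C_T}\|\theta-\theta_*\|_M\le\sup_{\theta\in\mathcal C_T}\|\theta-\hat\theta_T\|_M+\|\Delta_T\|_M\le(1+o(1))\gamma_T.
\]
So there is an almost surely finite random $N$ such that, for all $T>N$, we have $\theta_*\in\mathcal C_T$ and the supremum on the left is at most $2\gamma_T$. For such $T$, the usual pessimism argument \citep{zhu} gives $J(\hat\pi_T)\ge\hat J_T(\hat\pi_T)\ge\hat J_T(\pi^*)$. By the Cauchy--Schwarz inequality,
\[
\textsf{SubOpt}(\hat\pi_T)\le J(\pi^*)-\hat J_T(\pi^*)=\sup_{\theta\in\mathcal C_T}(\theta_*-\theta)^\top\bar\phi(\pi^*)\le2\gamma_T\|M^{-1/2}\bar\phi(\pi^*)\|.
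\]
It remains to choose $T_0$ with $\Prob(N>T_0)\le\delta$. \qed

\section{Supporting Lemmas}\label{sec:support}

In both lemmas, $X_1,X_2,\dots$ are martingale differences in a Euclidean space with respect to a filtration $(\mathcal G_t)$, and $\|X_t\|\le b$ for a constant $b>0$. Put $W_T=X_1+\dots+X_T$. Theorem~\ref{thm:main} uses the first lemma only in the form $W_T=o(T)$.

\begin{lemma}\label{lem:slln}
Almost surely, $\|W_T\|=o(\sqrt{T\log T})$.
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. The maximal form of the Azuma--Hoeffding inequality \citep{hoeffding,azuma} states that $\Prob(\max_{t\le N}|W_t|\ge x)\le2e^{-x^2/(2Nb^2)}$ for $x>0$. With $N=2^k$ and $x=2^{k/2}k^{1/4}$, these bounds are summable in $k$. By the Borel--Cantelli lemma, $|W_T|=O(T^{1/2}(\log T)^{1/4})$ almost surely.
\end{proof}

\begin{lemma}\label{lem:clt}
If $T^{-1}\sum_{t=1}^T\E(X_tX_t^\top\mid\mathcal G_{t-1})$ converges in probability to a deterministic matrix $M$, then $W_T/\sqrt T\xrightarrow{d}N(0,M)$.
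\end{lemma}

This is Corollary~3.1 of \citet{hall}, combined with the Cram\'er--Wold device. The Lindeberg condition holds because the $X_t$ are bounded.

\end{document}
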